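# The Limit Law of the ETEL Posterior in Misspecified Quantile Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what replaces the Bernstein–von Mises theorem for the Exponentially Tilted Empirical Likelihood (ETEL) posterior when quantile moment restrictions are misspecified. The data are i.i.d. from a fixed distribution with bounded covariates and a smooth conditional density. The pseudo-true value is unique and nondegenerate, and the jumps of the log-likelihood satisfy a rank condition. In every fixed dimension, the posterior density of the quantile coefficients, centred at one of its own draws and magnified by the factor $n$, converges in law to a random density that is constant on the cells of a hyperplane tessellation. The limit depends only on the joint law of the regressors and the jumps at the pseudo-true quantile. It is asymptotically independent of the estimation error, which has order $n^{-1/3}$. We also obtain the counterpart of Laplace's formula for the marginal likelihood, including the limit distribution of its constant term. These results rest on a new construction of a Poisson hyperplane field seen from its peak, together with a proof that this object does not depend on the distant environment.

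## 1 Introduction

Moment restrictions $\mathbf E[g(X,\psi)]=0$ identify a parameter without specifying a likelihood. Chib, Shin and Simoni [2016, 2018] showed that such models can be estimated and compared by Bayesian means through the ETEL of Schennach [2005, 2007]. Comparing models requires fitting wrong ones. Their theory therefore rests on a Bernstein–von Mises (BvM) theorem under misspecification, which they establish for differentiable moment functions.

One of the two applications in their 2016 simulations is instrumental quantile regression. Posterior simulation is attractive there precisely because the moment functions jump, but the BvM theorem under misspecification does not cover this case. Their Table 4 suggests that something different happens. In its last panel, the 90% credible interval for the intercept has length 0.237 in the true model and 0.042 in a misspecified one.

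This paper finds the limit of the posterior in misspecified models of this kind, under the conditions listed in the abstract and stated in Section 3.2. Informally, the posterior of the quantile coefficients $\theta\in\mathbb R^p$ is the law of

$$\theta_\circ+n^{-1/3}\mathsf C_n+n^{-1}U .$$

Here $\theta_\circ$ is the pseudo-true value and the location $\mathsf C_n$ has a Chernoff-type limit. The vector $U$ has a random, piecewise constant density, and the law of this density converges. The limiting shape is independent of the location. It involves neither the prior nor the curvature of the population criterion.

The location can be handled by standard methods. The difficulty is the shape. At scale $1/n$ the log-likelihood is a sum of centred jumps across random hyperplanes. The posterior selects the highest region among polynomially many, so the hyperplanes that it sees are atypical at every scale. A bound on the width of the posterior would give at most subsequential limits. One must show that the selection leaves the same local trace whatever happens far away.

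Theorem 3.1 proves this for every distant environment that is not superpolynomially unlikely to produce a peak. Its proof has two main ingredients. Convexity and positive association bound the force that each distance scale exerts on the field (Lemma A.2). An energy inequality for two coupled diffusions then shows that boundary conditions are forgotten (Lemma A.3).

Earlier statistical work falls into two groups. The first obtains normal limits. For nonsmooth but valid restrictions, see Chernozhukov and Hong [2003], Lancaster and Jun [2010] and Yang and He [2012]. For misspecified but regular models, see Kleijn and van der Vaart [2012] and Chib, Shin and Simoni [2018, 2022]. The second group concerns cube-root behaviour, following Kim and Pollard [1990]. Hong and Li [2025] derive it for misspecified nonsmooth GMM, and Jun, Pinkse and Wan [2015] study quasi-posterior means in cube-root problems. Han, Kobayashi and Sugasawa [2026] find a posterior that collapses around a random centre in a different quantile model. We know of no result on the limiting shape of such a posterior when $p\ge2$, which already includes an intercept and one slope.

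The paper also draws on probability theory. For $p=1$, the law of a random walk around its extremum goes back to Golosov [1984] and Bertoin [1993], whose path decompositions use the order of the real line. Molchan [1999] used reciprocal exponential integrals to study persistence exponents. We borrow the use of Gaussian shifts and strong approximation from work on persistence, such as Aurzada and Dereich [2013]. A decomposition by scales around a peak is used by Biskup and Louidor [2018] for the Gaussian free field. Convexity is used to prove uniqueness for a log-gas by Erbar, Huesmann and Leblé [2021].

## 2 The setting

Let $X=(Y,T)$ have distribution $P$, where $Y$ is scalar and the covariates $T$ include regressors $W\in\mathbb R^p$ and instruments $Z\in\mathbb R^d$. The sample $x^{(n)}=(x_1,\dots,x_n)$ is i.i.d. The parameter is $\psi=(\theta,v)\in\Psi=\Theta\times\mathcal V\subset\mathbb R^p\times\mathbb R^q$, with $q\ge0$, and

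$$g(X,\psi)=1\{Y\le W'\theta\}Z+\gamma(T,v). \tag{2.1}$$

The choice $\gamma=-\tau Z$ gives instrumental quantile regression at level $\tau$. The vector $v$ can hold the free parameters that Chib, Shin and Simoni attach to inactive restrictions. It can also hold first-stage coefficients, after $Z$ is padded with zeros.

### 2.1 The posterior distribution

The ETEL weights are

$$w_i^*(\psi)=\frac{e^{\hat\lambda(\psi)'g(x_i,\psi)}}{\sum_je^{\hat\lambda(\psi)'g(x_j,\psi)}},\qquad \hat\lambda(\psi)=\arg\min_\lambda\sum_ie^{\lambda'g(x_i,\psi)}.$$

The likelihood is $p(x^{(n)}|\psi)=\prod_iw_i^*(\psi)$, and it is zero if the minimum is not attained. With prior density $\pi_0$, the marginal likelihood and the posterior density of $\theta$ are

$$\mathrm{ML}_n=\int p(x^{(n)}|\psi)\pi_0(\psi)\,d\psi,\qquad \pi(\theta|x^{(n)})=\frac1{\mathrm{ML}_n}\int p(x^{(n)}|\theta,v)\pi_0(\theta,v)\,dv .$$

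Let $\vartheta$ be one draw from this posterior. Our object of study is the random density

$$\varpi_n(u)=n^{-p}\,\pi(\vartheta+u/n\,|\,x^{(n)}),\qquad u\in\mathbb R^p. \tag{2.2}$$

### 2.2 The pseudo-true value and the jumps

The following quantities exist under the assumptions of Section 3.2. Let $\lambda(\psi)$ minimize $\mathbf Ee^{\lambda'g(X,\psi)}$, and put

$$L(\psi)=\lambda(\psi)'\mathbf Eg(X,\psi)-\log\mathbf Ee^{\lambda(\psi)'g(X,\psi)}.$$

The pseudo-true value $\psi_\circ=(\theta_\circ,v_\circ)$ maximizes $L$. Write $\lambda_\circ=\lambda(\psi_\circ)$ and $g_\circ=g(X,\psi_\circ)$. For $y\in\mathbb R^d$ define

$$\mathsf e(y)=\frac{e^{\lambda_\circ'y}}{\mathbf Ee^{\lambda_\circ'g_\circ}},\qquad \kappa=\big(\mathbf E[\mathsf e(g_\circ)g_\circ g_\circ']\big)^{-1}\mathbf Eg_\circ,\qquad \phi(y)=\lambda_\circ'y-\mathsf e(y)(1+\kappa'y).$$

The *jump* of an observation is

$$J(T)=\phi\big(\gamma(T,v_\circ)+Z\big)-\phi\big(\gamma(T,v_\circ)\big). \tag{2.3}$$

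It is the limiting change in the log-likelihood when the indicator of that observation switches on. Under correct specification $\lambda_\circ=\kappa=0$, so $J=0$.

With $f(\cdot|T)$ the conditional density of $Y$, define the finite measure

$$\nu(\cdot)=\mathbf E\big[f(W'\theta_\circ|T)\,1\{(W,J(T))\in\cdot\}\big]. \tag{2.4}$$

## 3 Limit Law and Marginal Likelihood Results

### 3.1 The limit law

In this subsection $\nu$ is any finite measure on pairs $(w,J)$, with $|w|\le1$ and $J$ bounded, such that

$$\int Jw\,d\nu=0,\qquad \Sigma:=\int J^2ww'\,d\nu\ \text{ is positive definite}. \tag{3.1}$$

For a locally finite configuration $\eta$ of points $(r,w,J)$ with $r\in\mathbb R$, let

$$S(u)=\sum_{(r,w,J)\in\eta}h_u(r,w,J),\qquad h_u(r,w,J)=J\big(1\{r\le w'u\}-1\{r\le0\}\big).$$

Thus $S(0)=0$, and $S$ jumps by $J$ across the hyperplane $\{u:w'u=r\}$. Let $\eta^N$ be the part of $\eta$ with $|r|\le N$, and let $S^N$ be the corresponding sum. It agrees with $S$ on the ball $B_N=\{|u|\le N\}$. Under $\mathbb P$, with expectation $\mathbb E$, the configuration $\eta$ is Poisson with intensity $dr\,d\nu$.

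We represent the distant environment by a measure.

**Definition 3.1.** *For $N=2^m$ and $A>0$, the class $\mathcal M(N,A)$ consists of the finite measures $\mu$ on $\mathbb R^p$ that equal Lebesgue measure on $B_N$ and satisfy*

$$\mathbb E[1/\mathcal Z]\ge N^{-A},\qquad\text{where }\mathcal Z=\int e^{S^N}d\mu .$$

*For such $\mu$, let $\mathbb Q^\mu$ be the law with density $\mathcal Z^{-1}/\mathbb E[\mathcal Z^{-1}]$ with respect to $\mathbb P$.*

By Bayes' rule, $\mathbb Q^\mu$ is the law of the configuration given that a draw from $e^{S^N}\mu/\mathcal Z$ falls at the origin. No regularity is required of $\mu$ outside $B_N$.

**Theorem 3.1.** *Let (3.1) hold. There is a law $\mathbb Q_\nu$ on configurations, depending only on $\nu$, such that the following hold for every $A>0$ as $N=2^m\to\infty$.*

*(a) For each $r$, the law of $\eta^r$ under $\mathbb Q^\mu$ converges in total variation to its law under $\mathbb Q_\nu$, uniformly over $\mu\in\mathcal M(N,A)$.*

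*(b) For each $\varepsilon>0$,*

$$\lim_{r\to\infty}\limsup_{N\to\infty}\sup_{\mu\in\mathcal M(N,A)}\mathbb Q^\mu\Big(\int_{|u|>r}e^{S^N(u)+(|u|\wedge N)^{1/4}}\mu(du)+\sup_{r<|u|\le N/2}e^{S(u)}>\varepsilon\Big)=0 .$$

*Lebesgue measure on $B_N$ belongs to $\mathcal M(N,A)$ for some $A$ and all large $N$. Under $\mathbb Q_\nu$, almost surely, $\int e^S<\infty$ and $S(u)\to-\infty$ as $|u|\to\infty$.*

In particular, $\mathbb Q_\nu$ is the limit of the Poisson law reweighted by $(\int_{B_N}e^S)^{-1}$. We do not have a closed form for it. For $\eta\sim\mathbb Q_\nu$ define

$$\varpi_\eta(u)=e^{S(u)}\Big/\int_{\mathbb R^p}e^{S}.$$

### 3.2 Convergence of the posterior

**Assumption 1.** *(a) $Z$ and $W$ are bounded, and $W$ is scaled so that $|W|\le1$. (b) $\gamma(T,v)$ and its $v$-derivatives up to order seven are uniformly bounded on a ball containing $\mathcal V$ in its interior. (c) $f(y|T)$ is continuously differentiable in $y$, both $f$ and $\partial_yf$ are uniformly bounded, and $f(W'\theta_\circ|T)$ is bounded away from zero.*

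**Assumption 2.** *(a) $\Psi$ is compact, and for each $\psi\in\Psi$ the origin is interior to the convex hull of the support of $g(X,\psi)$. (b) $L$ has a unique maximizer $\psi_\circ$, which is interior to $\Psi$, and $\nabla^2L(\psi_\circ)$ is negative definite.*

**Assumption 3.** *$\mathbf E[J(T)^2WW']$ is positive definite.*

**Assumption 4.** *$\pi_0$ is continuous on $\Psi$ and positive at $\psi_\circ$.*

Assumption 3 implies that the model is misspecified.

Here is an example that satisfies Assumptions 1–3. Take $q=0$ and $\gamma=-\tau Z$. Let $Z$ be bounded, with a nonzero constant first coordinate and a joint density for the others, and let $W$ be its first $p<d$ coordinates. Let $Y=W'\theta_*+bZ_d+\epsilon$, where $\theta_*$ is interior to the compact set $\Theta$ and $\epsilon$ is an independent normal error with $\tau$-quantile zero.

Assumption 2 holds at $b=0$, and by continuity it holds for small $b$. For $b\ne0$ the restrictions fail, because the linear combination $W'(\theta-\theta_*)-bZ_d$ of the instruments has a strictly positive cross-moment with $1\{Y\le W'\theta\}-\tau$. Finally, $J=\lambda_\circ'Z+O(|\lambda_\circ|^2)$, which gives Assumption 3 for small $b\ne0$.

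Let $-H$ be the Hessian of $\theta\mapsto\max_vL(\theta,v)$ at $\theta_\circ$. Let $\mathbb W$ be the continuous centred Gaussian process with $\mathbb W(0)=0$ and $\operatorname{Var}(\mathbb W(t)-\mathbb W(t'))=\int J^2|w'(t-t')|\,d\nu$.

**Theorem 3.2.** *Let Assumptions 1–4 hold, and let $\nu$ be given by (2.4). Then (3.1) holds, and so do the following statements.*

*(a) For each $n$, the pair $(x^{(n)},\vartheta)$ can be coupled with a configuration $\eta\sim\mathbb Q_\nu$ that is independent of $\vartheta$, in such a way that*

$$\int|\varpi_n-\varpi_\eta|+\sup_u|\varpi_n(u)-\varpi_\eta(u)|\xrightarrow{\ p\ }0 .$$

*(b) $n^{1/3}(\vartheta-\theta_\circ)\xrightarrow{\ d\ }\mathsf C:=\arg\max_t\{\mathbb W(t)-t'Ht/2\}$.*

*(c) Let $c_\circ=\pi_0(\psi_\circ)(2\pi)^{q/2}\det(-\nabla_v^2L(\psi_\circ))^{-1/2}$, with determinant one if $q=0$. Then*

$$\log\mathrm{ML}_n-\max_\psi\log p(x^{(n)}|\psi)+\Big(p+\frac q2\Big)\log n\ \xrightarrow{\ d\ }\ \log c_\circ-\log\max_u\varpi_\eta(u).$$

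Part (a) takes the place of the BvM theorem, and part (c) takes the place of Laplace's formula. In a smooth model, the matrix $H$ governs the posterior spread and also enters the sampling error. Here it enters the sampling error and is absent from the limiting shape.

**Corollary 3.1.** *Let Assumptions 1–4 hold.*

*(a) The total variation distance from the posterior of $\theta$ to the set of all normal distributions converges in law to a strictly positive random variable.*

*(b) Fix a coordinate of $\theta$ and a credibility level in $(0,1)$. The length of the equal-tailed credible interval, multiplied by $n$, converges jointly with $n^{1/3}(\vartheta-\theta_\circ)$ to a finite positive limit that is independent of $\mathsf C$. The probability that the interval covers the pseudo-true coordinate tends to zero.*

**Remark 3.1.** The proofs use only that the log-likelihood is $n$ times a smooth functional of the empirical moment generating function. They therefore also apply to the quasi-likelihood $\exp(-\frac n2\bar g'\Omega\bar g)$ of Chernozhukov and Hong [2003], where $\bar g$ is the sample moment and $\Omega$ is fixed and positive definite. In that case $L=-\frac12(\mathbf Eg)'\Omega\,\mathbf Eg$ and $J=-(\mathbf Eg_\circ)'\Omega Z$, and Assumption 2(a) is needed only for compactness.

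## Appendix A. Proof of Theorem 3.1

Constants $c,C$ may depend on $\nu$, on $A$ and on the constant $K$ below. They do not depend on $N$, $\mu$ or the scale index $j$.

We use the following consequence of Talagrand's inequality and the moment bound of Giné and Guillou [2001]. Let $\sigma$ be a measure of total mass at most $Cs$. Let $\mathcal F$ be a uniformly bounded class with polynomial uniform covering numbers, and suppose $\sup_{h\in\mathcal F}\int h^2d\sigma\le\varsigma^2$ with $\varsigma\ge1$. If $\eta$ is an i.i.d. sample with mean measure $\sigma$, then

$$\Pr\Big(\sup_{h\in\mathcal F}\Big|\int h\,d(\eta-\sigma)\Big|>C(\varsigma\sqrt t+t)\Big)\le Ce^{-t},\qquad \log(2s)\le t\le s. \tag{A.1}$$

Conditioning on the number of points gives the same bound for a Poisson process.

### A.1 Gaussian approximation by scales

Block $0$ consists of the points with $|r|\le1$. For $j\ge1$, block $j$ consists of those with $2^{j-1}<|r|\le2^j$. Let $S_j$ be the contribution of block $j$ to $S$, minus its expectation.

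**Lemma A.1.** *There are $\alpha\in(0,1/8]$, an integer $j_0$, and finite-dimensional standard normal vectors $\xi_j$, with the pairs (block $j$, $\xi_j$) independent over $j$, for which the following holds. There are measurable maps $k_j(u)$, each taking finitely many values with nonnegative entries, such that with $G_j(u)=\langle\xi_j,k_j(u)\rangle$ and $s=2^j$:*

*(i) $|k_j|\le C\sqrt s$. For $j\ge1$, both $k_j$ and $S_j$ vanish on $B_{s/2}$.*

*(ii) $\Delta_j:=\sup_u|\sum_{i\le j}S_i|+\sup_u|\sum_{i\le j}G_i|$ satisfies $\mathbb Ee^{t\Delta_j}\le Ce^{Ct^2s}$ for $0\le t\le1$.*

*(iii) Write $k=(k_0,k_1,\dots)$. For $j\ge j_0$ there is a nonnegative unit vector $e_j$, supported on blocks $i\le j$, with*

$$c\sqrt s\,1\{|u|>s/2\}\le\langle e_j,k(u)\rangle\le C\sqrt s\,1\{|u|>cs\}.$$

*(iv) Call block $j$ bad if $\sup_u|S_j-G_j|>s^{1/2-\alpha}$, or if for some $u$ more than $s^{1/8}$ of its points satisfy $|r-w'u|\le1$. Then $\mathbb P(\text{block }j\text{ is bad})\le C\exp(-s^\alpha)$.*

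*Proof.* Let $\sigma$ be the intensity measure of block $j$. Its mass is of order $s$. Put $\delta=s^{-\beta}$, with $\beta>0$ small.

The class $\{h_u\}$ is VC. It therefore has a $\delta\sqrt s$-net in $L^2(\sigma)$ with at most $C\delta^{-C}$ elements, including $h_0=0$. Define $\tilde h_u$ by replacing $h_u$ with a nearest element of the net and rounding $J$ toward zero to a multiple of $\delta$. Then $\|h_u-\tilde h_u\|_{L^2(\sigma)}\le C\delta\sqrt s$.

The half-spaces of the net, the rounded value of $J$ and the sign of $r$ divide the block into at most $Cs^{C\beta}$ cells. On a cell $D$, each $\tilde h_u$ is constant. It is either zero or has the sign of $Jr$, which does not depend on $u$.

By Komlós, Major and Tusnády [1975], the counts $\eta(D)$ can be coupled with independent standard normals $\zeta_D$ so that

$$\mathbb P\big(|\eta(D)-\sigma(D)-\sigma(D)^{1/2}\zeta_D|>Cs^\beta\big)\le C\exp(-s^\beta).$$

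Let $\xi_{j,D}$ be $\zeta_D$ times the sign attached to $D$, and put $k_{j,D}(u)=\sigma(D)^{1/2}|\tilde h_u(D)|$. This gives (i).

For $\beta$ small, the coupling errors sum to at most $Cs^{1/4}$. By (A.1) with $t=s^\beta$, replacing $h_u$ by $\tilde h_u$ costs at most $Cs^{1/2-\beta/2}$, uniformly in $u$. The sets $\{|r-w'u|\le1\}$ have bounded intensity, so (A.1) bounds their counts by $Cs^\beta$. These statements fail with probability at most $Cs^C\exp(-s^\beta)$. This proves (iv) with $\alpha=\beta/3$.

For the Gaussian term in (ii), use Dudley's entropy bound and Gaussian concentration. For the Poisson term, let $\mathcal N_j$ be the number of points in blocks $0,\dots,j$. Given $\mathcal N_j$, the conditionally centred supremum has mean at most $C\sqrt{\mathcal N_j}$. By bounded differences, its exponential moment is at most $C\exp(Ct^2\mathcal N_j)$. The remaining centring term is at most $C|\mathcal N_j-\mathbb E\mathcal N_j|$. The Poisson moment generating function and the Cauchy–Schwarz inequality give (ii).

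By (3.1), $\int|J|1\{|w'a|\ge c\}d\nu\ge c$ for all unit vectors $a$. Hence $\|h_u\|_{L^1(\sigma)}\ge cs$ when $|u|\ge Cs$. The same holds for $\tilde h_u$ when $s$ is large. The unit vector with entries proportional to $\sigma(D)^{1/2}$ thus has inner product at least $c\sqrt s$ with $k_j(u)$ for $|u|\ge Cs$. Take for $e_j$ this vector in a block a fixed number of steps below $j$. Together with (i), this gives (iii). ∎

### A.2 The force exerted by each scale

Fix $N=2^m$ with $m\ge j_0$, and keep only blocks $0,\dots,m$ in $\xi$, $k$ and $G=\sum G_j$. For a finite measure $\mu$ put

$$V_\mu(\xi)=\int e^{G}d\mu,\qquad \Lambda(\mu)=-\log\mathbb Ee^{-V_\mu},\qquad \mathbb G_\mu=e^{\Lambda(\mu)-V_\mu}\,\mathbb P,\qquad \rho_\mu(du)=\mathbb G_\mu[e^{G(u)}]\,\mu(du).$$

Clearly $\Lambda$ increases with $\mu$. Since $k\ge0$, the function $V_\mu$ increases in each coordinate of $\xi$. The inequality of Harris [1960] says that decreasing functions of independent variables are positively correlated, so

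$$\Lambda(\mu+\mu')\le\Lambda(\mu)+\Lambda(\mu'). \tag{A.2}$$

For bounded $b$, the map $(\xi,t)\mapsto\int e^{G+tb}d\mu$ is convex. Marginals of log-concave functions are log-concave (Prékopa [1973]), so $t\mapsto\Lambda(e^{tb}\mu)$ is convex. Its derivative at zero is $\int b\,d\rho_\mu$. Therefore

$$\Lambda(e^b\mu)\ge\Lambda(\mu)+\int b\,d\rho_\mu . \tag{A.3}$$

Let $\mathcal S_0=B_1$ and $\mathcal S_j=B_{2^j}\setminus B_{2^{j-1}}$. Call $\mu$ *admissible* if $\mu(\mathcal S_j)\le\exp(K2^{j/2})$ for all $j\le m$. Put

$$\varphi(u)=C_0(1+|u|\wedge N)^{1/2-\alpha},$$

with $C_0\ge1$ so large that $\varphi(u)\ge\sum_{1\le j\le m}2^{j(1/2-\alpha)}1\{|u|>2^{j-1}\}$.

**Lemma A.2.** *Let $\mu$ be admissible.*

*(a) $\rho_\mu(\mathcal S_j)\le C2^{-j/2}$ for $j\le m$, and $\rho_\mu(B_N^c)\le C\sqrt{\Lambda(\mu)/N}$.*

*(b) For $x\ge2$, $\ \Lambda(\mu)\le\Lambda(e^{-x}\mu)+C\log x+Cx\sqrt{\Lambda(\mu)/N}$.*

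*(c) If $0\le b\le K\varphi\,1\{|u|\ge r\}$ and $\Lambda(e^{-b}\mu)\le K\log N$, then*

$$\Lambda(\mu)-\Lambda(e^{-b}\mu)\le C(1+r)^{-\alpha}+CN^{-\alpha}\sqrt{\log N}.$$

*Proof.* We first show that

$$\Lambda\big(e^{2^{j/2}}\mu|_{\mathcal S_j}\big)\le C. \tag{A.4}$$

Only blocks $i\le j$ contribute on $\mathcal S_j$. By Lemma A.1(ii), the set $E=\{\xi:\sup_{\mathcal S_j}G\le C2^{j/2}\}$ has probability at least $1/2$. This settles $j<j_0$. For $j\ge j_0$, Lemma A.1(iii) gives a constant $t$ such that $\sup_{\mathcal S_j}G\le-(K+1)2^{j/2}$ on the translate $E-te_j$. There the integral of $e^G$ against the measure in (A.4) is at most one. By Cauchy–Schwarz, the translate has probability at least $e^{-t^2}/4$. This proves (A.4).

(a) Apply (A.3) with $b=2^{j/2}1_{\mathcal S_j}$, and then (A.2):

$$2^{j/2}\rho_\mu(\mathcal S_j)\le\Lambda(e^b\mu)-\Lambda(\mu)\le\Lambda\big(e^{2^{j/2}}\mu|_{\mathcal S_j}\big)\le C .$$

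Gaussian integration by parts gives $\mathbb G_\mu[\xi]=-\int k\,d\rho_\mu$. The density of $\mathbb G_\mu$ is at most $e^{\Lambda(\mu)}$, so Jensen's inequality yields

$$c\sqrt N\rho_\mu(B_N^c)\le-\mathbb G_\mu[\langle e_m,\xi\rangle]\le\inf_{t>0}\frac{\Lambda(\mu)+t^2/2}{t}=\sqrt{2\Lambda(\mu)} .$$

(b) Let $j=\min(m,\lceil2\log_2x\rceil)$, and let $\mu'$ be the restriction of $\mu$ to $B_{2^j}^c$. By (A.2) and (A.4), $\Lambda(\mu)\le C\log x+\Lambda(\mu')$. By (A.3), $\Lambda(\mu')\le\Lambda(e^{-x}\mu')+x\rho_{\mu'}(\mathbb R^p)$. Now use part (a) for $\mu'$ and the monotonicity of $\Lambda$.

(c) By (A.3) and part (a), the difference is at most

$$\int b\,d\rho_\mu\le C(1+r)^{-\alpha}+CN^{-\alpha}\sqrt{\Lambda(\mu)}.$$

This inequality first gives $\Lambda(\mu)\le C\log N$, and then the claim. ∎

### A.3 Boundary conditions are forgotten

**Lemma A.3.** *There is a law $\mathbb G$ for all the blocks and their normal vectors with the following property. Suppose that $N\to\infty$, that $\mu_N$ equals Lebesgue measure on $B_N$, and that $\Lambda(\mu_N)\le K\log N$ for some $K$. Then the law of any finitely many pairs (block $j$, $\xi_j$) under $\mathbb G_{\mu_N}$ converges in total variation to their law under $\mathbb G$.*

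*Proof.* Take two such measures $\mu,\mu'$, with $N\le N'$. Regard $V=V_\mu$ and $V'=V_{\mu'}$ as functions on the larger of the two Euclidean spaces. Each is a finite positive combination of exponentials of linear forms. Hence $e^{-V}$ is positive and log-concave, with bounded derivatives of all orders.

We use the process of Föllmer [1985]; see also Lehec [2013]. Let $\mathsf P_t$ be the heat semigroup and $\mathsf B$ a Brownian motion. The equation

$$d\mathsf X_t=a_t\,dt+d\mathsf B_t,\qquad \mathsf X_0=0,\qquad a_t=\nabla\log\mathsf P_{1-t}e^{-V}(\mathsf X_t),$$

has a weak solution on $[0,1]$, namely Wiener measure reweighted by $e^{-V(\mathsf X_1)}$. The drift is locally Lipschitz, so the solution is strong. Its endpoint $\xi=\mathsf X_1$ has the law of $\xi$ under $\mathbb G_\mu$, and

$$a_t=-\mathbf E[\nabla V(\xi)\,|\,\mathcal F_t],\qquad da_t=\Gamma_t\,d\mathsf B_t,\qquad -(1-t)^{-1}I\preceq\Gamma_t\preceq0 . \tag{A.5}$$

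Here $\Gamma_t$ is the Hessian of $\log\mathsf P_{1-t}e^{-V}$ at $\mathsf X_t$. The upper bound is Prékopa's theorem, and the lower bound holds for every Gaussian convolution.

Construct $\xi'$ and $a'$ for $V'$ from the same Brownian motion. Let $\delta_t=a_t-a'_t$, so that $\xi-\xi'=\int_0^1\delta_t\,dt$. Let $\delta_t^{(i)}$ be the part in block $i$, and let $\Pi_j$ project onto blocks $i\le j$. Put

$$b_i=\mathbf E\int_0^1|\delta_t^{(i)}|^2dt,\qquad \mathcal A_j=\sum_{i\le j}b_i .$$

Fix $j_0\le j\le\bar m:=\lfloor m/2\rfloor$. By (A.5),

$$\mathcal A_j=-\mathbf E\big\langle\Pi_j(\xi-\xi'),\,\nabla V(\xi)-\nabla V'(\xi')\big\rangle,\qquad \nabla V(\xi)=\int k\,e^Gd\mu .$$

Split the integrals at $|u|=2^j$. Inside this ball, both measures are Lebesgue measure and $\Pi_jk=k$. The inner contribution is therefore

$$-\mathbf E\int_{B_{2^j}}(G-G')(e^G-e^{G'})\,du\le0,$$

where $G'$ is the field of $\xi'$. Outside the ball, Lemma A.1(i) and (iii) give

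$$|\langle\Pi_j(\xi-\xi'),k(u)\rangle|\le C\langle e_j,k(u)\rangle\int_0^1\tau_t\,dt,\qquad \tau_t=\sum_{i\le j}2^{(i-j)/2}|\delta_t^{(i)}| .$$

Since $\langle e_j,k\rangle\ge0$, we may extend the resulting outer integrals to all of $\mathbb R^p$. The process $\tau$ is adapted, so a second use of (A.5) gives

$$\mathcal A_j\le C\,\mathbf E\int_0^1\tau_t(U_t+U'_t)\,dt,\qquad U_t=-\langle e_j,a_t\rangle,\quad U_t'=-\langle e_j,a_t'\rangle . \tag{A.6}$$

The process $U$ is a nonnegative martingale. Its mean is $\int\langle e_j,k\rangle d\rho_\mu$, which is at most $C$ by Lemma A.2(a), because $2^j\le\sqrt N$. By (A.5), its quadratic variation at time $t$ is at most $(1-t)^{-1}$. The Burkholder–Davis–Gundy inequality gives $\mathbf EU_t^4\le C(1-t)^{-2}$. Hence

$$\mathbf EU_t^2\le(\mathbf EU_t)^{2/3}(\mathbf EU_t^4)^{1/3}\le C(1-t)^{-2/3},$$

which is integrable on $[0,1]$. The same holds for $U'$. Cauchy–Schwarz in (A.6) now gives the energy inequality

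$$\mathcal A_j^2\le C\sum_{i\le j}2^{(i-j)/2}b_i .$$

Summing over $j$ yields $\sum_{j=j_0}^{\bar m}\mathcal A_j^2\le C\mathcal A_{\bar m}$. The last term alone shows that $\mathcal A_{\bar m}\le C$. As $\mathcal A_j$ increases with $j$,

$$\mathbf E|\Pi_j(\xi-\xi')|^2\le\mathcal A_j\le C(\bar m-j+1)^{-1/2}.$$

For fixed $j$, the laws of $\Pi_j\xi$ are therefore Cauchy in the quadratic Wasserstein distance. Their limit does not depend on the sequence $\mu_N$ or on $K$.

The gradient of the density of $\Pi_j\xi$ has $L^1$ norm at most

$$\mathbb G_\mu|\Pi_j(\xi+\nabla V)|\le\mathbb G_\mu|\Pi_j\xi|+C2^{j/2}\rho_\mu(\mathbb R^p),$$

which is bounded in $N$. By the Kolmogorov–Riesz criterion, the densities are relatively compact in $L^1$. So the convergence holds in total variation.

Finally, the density of $\mathbb G_\mu$ depends only on $\xi$. The conditional law of each block given $\xi$ is thus the same as under $\mathbb P$. The lemma follows from Kolmogorov's extension theorem. ∎

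### A.4 Return to the Poisson field

It suffices to treat an arbitrary sequence $\mu=\mu_N\in\mathcal M(N,A)$. The function $\mathbb ES^N$ is bounded, and it vanishes on $B_N$ by (3.1). We absorb it into $\mu$, and in this subsection we write $S=\sum_{j\le m}S_j$ and $V=V_\mu$. Integrating over $B_1$ shows that

$$1/\mathcal Z\le\Upsilon:=C\exp(C\mathcal N_0), \tag{A.7}$$

where $\Upsilon\ge1$ has moments of all orders.

*Step 1: $\Lambda(\mu)\le C\log N$.* By (A.7) and the Paley–Zygmund inequality, $\mathbb P(\mathcal Z\le2N^A)\ge cN^{-2A}$. Apply Lemma A.1(ii) to the blocks up to $m/2$ and Lemma A.1(iv) to the others. This gives $\sup|S-G|\le CN^{1/2-\alpha}$, except with probability $C\exp(-N^c)$.

Hence $\mathbb P(V\le e^x)\ge cN^{-2A}$ for $x=CN^{1/2-\alpha}$, and so $\Lambda(e^{-x}\mu)\le C\log N$. Lemma A.2(b) proves the claim.

For Lebesgue measure on $B_N$, the claim follows directly from (A.2) and (A.4). The remaining steps use only this claim and the fact that $\mu$ is Lebesgue measure on $B_N$.

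*Step 2: two Gaussian estimates.* Define the finite measure $\mathbb H_N=e^{\Lambda(\mu)}\mathbb P$, and put

$$V^-=\int e^{G-\varphi}d\mu,\qquad V_r^+=\int_{|u|>r}e^{G+2\varphi}d\mu,\qquad \mu^x=e^{-x-\varphi}\mu .$$

For $x\ge2$ we have

$$1\{V^-\le e^x\}\,\mathbb H_N\le\exp\{1+\Lambda(\mu)-\Lambda(\mu^x)\}\,\mathbb G_{\mu^x}.$$

By Lemma A.2(b) and (c), the constant on the right is at most $Cx^Ce^{\epsilon_Nx}$, where $\epsilon_N=C\sqrt{\log N/N}$. Thus

$$\mathbb H_N(V^-\le e^x)\le Cx^Ce^{\epsilon_Nx}. \tag{A.8}$$

Next fix $x$, and compare $\mu^x$ with $\mu^x+1\{|u|>r\}e^{2\varphi}\mu$. The difference between their values of $\Lambda$ is $-\log\mathbb G_{\mu^x}[e^{-V_r^+}]$. By Lemma A.2(c), it vanishes as $N\to\infty$ and then $r\to\infty$. Therefore, for every $\varepsilon>0$,

$$\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb H_N(V^-\le e^x,\ V_r^+>\varepsilon)=0 . \tag{A.9}$$

*Step 3: bad blocks.* Let $\omega=1/\mathcal Z+e^{-V}$. Let $j^*$ be the largest bad index in $\{1,\dots,m\}$, or zero if there is none. We claim that, for $N$ large, $j\le m$, and any event $E$ determined by the pairs (block $i$, $\xi_i$) with $i\le j$,

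$$\mathbb H_N[\omega;\,E,\ j^*\le j]\le C2^{Cj}\,\mathbb P(E)^{1/2}. \tag{A.10}$$

Let $V_j^-=\int\exp(\sum_{j<i\le m}G_i-\varphi)\,d\mu$, which is independent of those pairs. On $\{j^*\le j\}$, both $\mathcal Z$ and $V$ are at least $e^{-\Delta_j}V_j^-$. Hence

$$\omega\le2\Upsilon\min(1,e^{\Delta_j}/V_j^-).$$

With probability at least $1/2$, independently of $V_j^-$, we have $\Delta_j\le C2^{j/2}$. In that case $V^-\le e^{C2^{j/2}}V_j^-$. So (A.8) holds for $V_j^-$, with $x$ replaced by $x+C2^{j/2}$ on the right. For $y\ge0$ it follows that

$$\mathbb H_N[\min(1,e^y/V_j^-)]=\int_0^\infty e^{-t}\,\mathbb H_N(V_j^-\le e^{y+t})\,dt\le C(y+2^{j/2})^Ce^{\epsilon_N(y+C2^{j/2})}.$$

Insert $y=\Delta_j$, and note that $\epsilon_N^22^j\le C(j+1)$. Hölder's inequality and Lemma A.1(ii) give (A.10).

*Step 4: tails.* Apply (A.10) with $E=\{\text{block }j\text{ is bad}\}$. By Lemma A.1(iv), $\mathbb H_N[\omega;j^*>j]\to0$ as $j\to\infty$, uniformly in large $N$.

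For fixed $j$, (A.10) makes the contribution of $\{j^*\le j,\ \Delta_j+\mathcal N_j>M\}$ small when $M$ is large. On $\{j^*\le j,\ \Delta_j\le M\}$ we have $|S-G|\le M+\varphi$, and so $\omega\le2e^M/V^-$. By (A.8),

$$\mathbb H_N[1/V^-;\,V^->e^x]\le Cx^Ce^{-x/2}.$$

Choosing $j$, $M$ and $x$ in turn, we can therefore make the $\omega\mathbb H_N$-mass outside

$$\mathcal E=\{j^*\le j,\ \Delta_j+\mathcal N_j\le M,\ V^-\le e^x\}$$

arbitrarily small, uniformly in large $N$.

On $\mathcal E$, the weight $\omega$ is bounded and $\int_{|u|>r}e^{S+\varphi}d\mu\le e^MV_r^+$. Also, at most $M+C(1+|u|)^{1/8}$ hyperplanes meet the unit ball around any point $u$. Comparing $e^{S(u)}$ with its integral over that ball gives

$$\sup_{r+1<|u|\le N/2}e^{S(u)}\le C_M\int_{|u|>r}e^{S+\varphi}d\mu .$$

By (A.9), these two tail quantities and $V_r^+$ all tend to zero in $\omega\mathbb H_N$-measure, as $N\to\infty$ and then $r\to\infty$.

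*Step 5: conclusion.* Let $R=e^V/\mathcal Z$, so that $\mathcal Z^{-1}\mathbb H_N=R\,\mathbb G_\mu$. For fixed $r$, the variable $R$ is bounded on $\mathcal E\cap\{V_r^+\le1\}$. Indeed, $1/\mathcal Z\le\Upsilon$ there, and $V\le1+V^-\sup_{B_r}e^\varphi$. By Step 4, $R$ is asymptotically uniformly integrable under $\mathbb G_\mu$.

Step 4 also shows that, under $\mathbb G_\mu$, the variable $R$ is approximated in probability by

$$R_r=\exp\Big(\int_{B_r}e^G\Big)\Big/\int_{B_r}e^S,$$

which depends on finitely many blocks. By Lemma A.3, the tail bounds pass to $\mathbb G$ on bounded annuli, and then by monotone convergence on $B_r^c$. So $R_r\to R_\infty\in(0,\infty)$ almost surely under $\mathbb G$.

It follows that $R\,\mathbb G_\mu\to R_\infty\mathbb G$ in total variation on any finite set of blocks. In particular,

$$e^{\Lambda(\mu)}\,\mathbb E[1/\mathcal Z]\to\mathbb G[R_\infty]\in(0,\infty). \tag{A.11}$$

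Let $\mathbb Q_\nu$ be the law of $\eta$ under $R_\infty\mathbb G/\mathbb G[R_\infty]$. This proves (a), and Step 4 proves (b). The assertion about Lebesgue measure follows from (A.11) and Step 1. The almost sure properties of $\mathbb Q_\nu$ follow by passing (b) to the limit on bounded annuli. ∎

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.1

### B.1 Reduction to a smooth functional

Let $M_\theta(\lambda,v)=\mathbf Ee^{\lambda'g(X,\theta,v)}$, and let $M_{n,\theta}$ be its sample version. By Assumption 2(a) and compactness, $\mathbf E(a'g)_+$ is bounded away from zero over unit vectors $a$ and $\psi\in\Psi$. Thus $\lambda(\psi)$ is bounded and $\nabla_\lambda^2M_\theta$ is nonsingular.

Regard these functions as elements of the Banach space of $C^6$ functions on a large compact product of balls. By Assumption 1, the map $\theta\mapsto M_\theta$ is $C^2$. The implicit function theorem solves $\nabla_\lambda M(\lambda,v)=0$ for $\lambda=\lambda(M,v)$ near each $(M_\theta,v)$. The functional

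$$\Phi(M,v)=\lambda(M,v)'\nabla_\lambda M(0,v)-\log M(\lambda(M,v),v)$$

is $C^3$ there, and

$$L(\psi)=\Phi(M_\theta,v),\qquad \log p(x^{(n)}|\psi)+n\log n=n\Phi(M_{n,\theta},v).$$

A second application of the theorem gives the local maximizer $v(M)$ near $(M_{\theta_\circ},v_\circ)$. It also gives the $C^2$ functional $F(M)=\Phi(M,v(M))$. Set $F=0$ outside a small neighbourhood of $M_{\theta_\circ}$, and let $\ell_n(\theta)=nF(M_{n,\theta})$.

By implicit differentiation and the envelope theorem, $F'(M_{\theta_\circ})$ maps the function $e^{\lambda'g(x,\theta,v)}$ to $\phi(g(x,\theta,v_\circ))$. Switching on the indicator changes this value by $J(T)$. The first-order condition for $\theta_\circ$ is therefore $\int Jw\,d\nu=0$. With Assumptions 1(c) and 3, this proves (3.1).

The functions that define $\|M_{n,\theta}-M_\theta\|$ form a bounded class with polynomial uniform covering numbers. Hence $\mathbf E\sup_\theta\|M_{n,\theta}-M_\theta\|\le Cn^{-1/2}$. By bounded differences, the inequality

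$$\sup_\theta\|M_{n,\theta}-M_\theta\|\le n^{-9/20} \tag{B.1}$$

holds, even with half this bound, except with probability $C\exp(-cn^{1/10})$.

Let $\mathcal B'$ and $\mathcal B$ be the balls about $\theta_\circ$ of radii $n^{-1/5}$ and $2n^{-1/5}$. On (B.1), we have $|n\Phi(M_{n,\theta},v)-nL(\psi)|\le Cn^{11/20}$. Also $L(\psi)\le L(\psi_\circ)-c|\psi-\psi_\circ|^2$. These bounds and Laplace's method in $v$ give, uniformly on (B.1),

$$\pi(\theta|x^{(n)})\le e^{-cn^{3/5}}\ \ (\theta\notin\mathcal B'),\qquad n^n\,\mathrm{ML}_n\,\pi(\theta|x^{(n)})=(1+o(1))\,c_\circ n^{-q/2}e^{\ell_n(\theta)}\ \ (\theta\in\mathcal B). \tag{B.2}$$

On the same event, any likelihood maximizer has $\hat\theta\in\mathcal B'$, and the maximum log-likelihood is $\ell_n(\hat\theta)-n\log n$.

### B.2 Proof of Theorem 3.2(a)

Take $N=2^m$ of exact order $n^{1/10}$. For $\theta\in\mathcal B'$, define a window and a remote set by

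$$\mathcal W_\theta=\{n|Y-W'\theta|\le N\},\qquad \mathcal R=\{|Y-W'\theta_\circ|>3n^{-1/5}\}.$$

They are disjoint. The indicator of a remote observation is constant on $\mathcal B$.

Let $\mathcal D_\theta$ be the event that (B.1) holds, that at most $Cn^{4/5}$ observations are not remote, and that at most $CN$ lie in $\mathcal W_\theta$. By (A.1), for $C$ large these events hold simultaneously for all $\theta$ with probability tending to one.

*A Poisson window.* Define an experiment $\tilde P_\theta$ in three stages.

1. Draw an i.i.d. sample $x^0$ of size $n$ from $P(\cdot\,|\,\mathcal W_\theta^c)$.
2. Independently, draw a Poisson process on $\mathcal W_\theta$ with intensity $n\varrho\,dP$, where $\varrho=f(W'\theta_\circ|T)/f(Y|T)=1+O(n^{-1/5})$.
3. Overwrite uniformly chosen remote entries of $x^0$ with the Poisson points, and call the result $x$. If there are too few remote entries, declare that $\mathcal D_\theta$ fails.

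Under the map $X\mapsto(n(Y-W'\theta),W,J(T))$, the Poisson points have exactly the law of $\eta^N$ under $\mathbb P$.

At a sample with $k$ window points and $l$ remote points, the density of $x$ with respect to $P^n$ is

$$\exp\Big(-n\int_{\mathcal W_\theta}\varrho\,dP\Big)\,\big(1-P(\mathcal W_\theta)\big)^{-n}\,\frac{(nP(\mathcal R))^k\,l!}{(l+k)!}\prod_{x_i\in\mathcal W_\theta}\varrho(x_i).$$

On $\mathcal D_\theta$ this equals $1+O(Nn^{-1/5})=1+o(1)$. Moreover, $x$ can be obtained from an i.i.d. sample from $P$ by changing at most $CN$ entries, except with probability $Ce^{-cN}$. Hence

$$\tilde P_\theta(\mathcal D_\theta^c)\le C\exp(-cn^{1/10}). \tag{B.3}$$

*The distant environment.* Let $\ell_n^0$ be $\ell_n$ computed from $x^0$, and put

$$\mu(du)=\exp\{\ell_n^0(\theta+u/n)-\ell_n^0(\theta)\}\,1\{\theta+u/n\in\mathcal B\}\,du .$$

Since $x^0$ has no point in the window, $\mu$ is exactly Lebesgue measure on $B_N$. It is independent of $\eta^N$.

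On $\mathcal D_\theta$, and for parameters in $\mathcal B$, the moment generating functions of $x$ and $x^0$ differ by $O(N/n)$. Both lie within $O(n^{-1/5})$ of $M_{\theta_\circ}$. A first-order expansion of $F$ gives, uniformly for $\theta+u/n\in\mathcal B$,

$$\ell_n(\theta+u/n)-\ell_n(\theta)=\ell_n^0(\theta+u/n)-\ell_n^0(\theta)+S^N(u)+O(Nn^{-1/5}).$$

The deleted observations cancel from this difference because they are remote. Together with (B.2), this gives on the same range

$$n^{-p}\pi(\theta+u/n\,|\,x)\,du=(1+o(1))\,\mathcal Z^{-1}e^{S^N(u)}\mu(du), \tag{B.4}$$

as a pointwise relation between densities. In particular, $\pi(\theta|x)=(1+o(1))n^p/\mathcal Z$.

*Conditioning on the posterior draw.* Consider the measure

$$\mathsf M=n^p\mathcal Z^{-1}\,1\{\theta\in\mathcal B'\}\,d\tilde P_\theta\,d\theta .$$

By (A.7), (B.3) and Cauchy–Schwarz, it gives mass $o(1)$ to the failure of $\mathcal D_\theta$. By (B.2), (B.4) and the density computed above, its $(\theta,x)$-marginal is within $o(1)$ in total variation of the law of $(\vartheta,x^{(n)})$.

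Under $\mathsf M$, the conditional law of $\eta^N$ given $(\theta,x^0)$ is its law under $\mathbb Q^\mu$. The pairs $(\theta,x^0)$ with $\mathbb E[1/\mathcal Z]<n^{-p}$ have $\mathsf M$-mass at most the volume of $\mathcal B'$, which tends to zero. For all other pairs, $\mu\in\mathcal M(N,11p)$ once $n$ is large. So Theorem 3.1 applies.

Let $\eta_n$ be the configuration of the points $(n(Y_i-W_i'\vartheta),W_i,J(T_i))$. By Theorem 3.1(a), for each fixed $r$ the conditional law of $\eta_n^r$ given $\vartheta$ approaches its $\mathbb Q_\nu$ counterpart in expected total variation. The same then holds along some sequence $r_n\to\infty$ with $r_n\le N/4$. A maximal coupling conditional on $\vartheta$ produces $\eta\sim\mathbb Q_\nu$, independent of $\vartheta$, with $\eta^{r_n}=\eta_n^{r_n}$ with probability tending to one.

On this event, (B.4) gives $\varpi_n(u)=(1+o(1))\varpi_n(0)e^{S(u)}$ uniformly on $B_{r_n}$. Also $\varpi_n(0)=O_p(1)$ by (A.7). By Theorem 3.1 and (B.2), both $\varpi_n$ and $\varpi_\eta$ have mass $o_p(1)$ outside $B_{r_n}$. This proves the $L^1$ convergence, and uniform convergence on $B_{r_n}$.

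It remains to bound the suprema outside $B_{r_n}$. Theorem 3.1 does this for $\varpi_\eta$, and for $\varpi_n$ on $|u|\le N/2$. Relation (B.2) covers $\vartheta+u/n\notin\mathcal B'$.

For the remaining $u$, (A.1) shows that, with probability tending to one, every ball of radius $1/n$ is met by at most $C\log n$ sample hyperplanes. Each changes $\ell_n$ by at most $C$. Using Theorem 3.1(b) again,

$$\varpi_n(u)\le n^C\int_{|u'|>N/4}\varpi_n(u')\,du'=O_p\big(n^Ce^{-(N/4)^{1/4}}\big)=o_p(1). \qquad∎$$

### B.3 Proof of Theorem 3.2(b) and (c)

Take the supremum over $\theta$ in (B.2). This gives

$$\mathrm{ML}_n\,n^p\sup_u\varpi_n(u)=(1+o_p(1))\,c_\circ n^{-q/2}\max_\psi p(x^{(n)}|\psi).$$

Part (c) now follows from part (a).

By (B.2), the value of $\varpi_n$ at $n(\hat\theta-\vartheta)$ is $(1+o_p(1))\sup\varpi_n$. Since $\varpi_\eta$ vanishes at infinity, part (a) gives $n(\hat\theta-\vartheta)=O_p(1)$. It therefore suffices to prove (b) for $\hat\theta$. For this we follow Kim and Pollard [1990].

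Let $D_n(\theta)$ be the centred sum of $J(T_i)(1\{Y_i\le W_i'\theta\}-1\{Y_i\le W_i'\theta_\circ\})$. Expanding $F$ gives, uniformly on $\mathcal B$,

$$\ell_n(\theta)-\ell_n(\theta_\circ)=n\{F(M_\theta)-F(M_{\theta_\circ})\}+D_n(\theta)+O_p(1+\sqrt n|\theta-\theta_\circ|).$$

The VC maximal inequality gives $\mathbf E\sup_{|\theta-\theta_\circ|\le r}|D_n|\le C\sqrt{nr}$. Summing over dyadic shells,

$$\sup_t\frac{|D_n(\theta_\circ+n^{-1/3}t)|}{n^{1/3}(1+|t|)}=O_p(1).$$

The deterministic term is at most $-cn^{1/3}|t|^2$, so $\hat\theta-\theta_\circ=O_p(n^{-1/3})$.

By van der Vaart and Wellner [1996, Theorem 2.11.22], $n^{-1/3}D_n(\theta_\circ+n^{-1/3}t)$ converges weakly to $\mathbb W(t)$ on compact sets. The rescaled criterion thus converges to $\mathbb W(t)-t'Ht/2$. This process has a unique maximizer by Kim and Pollard [1990, Lemmas 2.5 and 2.6]. The argmax theorem completes the proof. ∎

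### B.4 Proof of Corollary 3.1

(a) The distance to the normal family is invariant under translation and scaling, and it is continuous in $L^1$. It therefore converges in law to its value at $\varpi_\eta$. This density is almost surely constant near the origin, so it is not normal. A total variation limit of normal laws is normal, so the limiting distance is positive.

(b) The density $\varpi_\eta$ is positive everywhere, so its marginal quantiles are unique and distinct. They are continuous under $L^1$ convergence. Theorem 3.2(a) and (b) give the joint limit and the independence. They also show that both endpoints lie within $O_p(1/n)$ of the corresponding coordinate of $\vartheta$. It remains to show that $\Pr(\mathsf C_k=0)=0$ for each coordinate $k$.

We adapt the Cameron–Martin argument of Cattaneo, Cox, Jansson and Nagasawa [2025]. Let $\mathsf C(b)$ be the maximizer after the linear function $b'Ht$ is added to the limit process. By stationarity of increments, $\mathsf C(b)$ has the law of $\mathsf C+b$.

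On the ball $|t|\le\bar r$, every linear function belongs to the Cameron–Martin space of $\mathbb W$, because

$$\int h_t\cdot Jw'a\,1\{|r|\le\bar r\}\,dr\,d\nu=t'\Sigma a$$

and $\Sigma$ is invertible. Together with tightness of the maximizers, this shows that $\Pr(\mathsf C_k(b)=0)\to\Pr(\mathsf C_k=0)$ as $b\to0$. The left side equals $\Pr(\mathsf C_k=-b_k)$, which vanishes for all but countably many $b_k$. Hence the limit is zero. ∎
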